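# How general can a selection correction for categorical outcomes be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, I determine how flexible a local copula correction for sample selection can be if its answer may not depend on the baseline category. I consider continuous copula families with $m-1$ parameters that are applied category by category, contain independence, and are identified by every instrument with $m$ distinct selection probabilities. Suppose such a family treats an event and its complement symmetrically. If two baselines never give conflicting answers, the correction is linear, and the family represents at most a fraction $1-1/m^2$ of all $2\times2$ probability tables. An explicit logistic family comes arbitrarily close. With a binary instrument the limit is $3/4$, and tolerating a small discrepancy $\delta$ between baselines raises it by an amount of exact order $\delta$. If a symmetric one-parameter family represents all tables, as the Gaussian does, the choice of baseline can move the answer by nearly the whole never-selected share of the population.

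## 1. Introduction

Since Heckman (1979), selection corrections have relied on a model of the dependence between outcome and selection. Chernozhukov, Fernández-Val and Luo (2023), henceforth CFL, weaken this requirement for ordered outcomes. They express each joint probability through a Gaussian copula with its own correlation, and assume that an instrument leaves this correlation unchanged. Chernozhukov, Fernández-Val, Han and Wüthrich (2024) extend the idea to treatment effects and discuss other copula families.

Boussim (2025a) carries the approach to unordered outcomes. He fits the Ali–Mikhail–Haq (AMH) copula to every category except a baseline, which receives the remaining probability. The method is presented as having three properties: it represents every joint probability, it gives point identification, and the baseline is chosen without loss of generality. Identification holds for a fixed baseline, but the other two properties fail, as Sections 2 and 5 show. The natural repair is to use a better copula family. I ask how far any such repair can go.

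I give three answers for families that are identified by every instrument and treat complementary events symmetrically. First, with an $m$-valued instrument, a family whose baselines never conflict represents at most a fraction $1-1/m^2$ of the $2\times2$ tables, and this constant is sharp. For a binary instrument, the AMH figure of about $0.375$ can thus be roughly doubled, and no more. Second, with a binary instrument, exceeding $3/4$ requires a proportional discrepancy between baselines, and I construct families that achieve this order. Third, representing all tables with a binary instrument produces the largest possible conflict, whatever the selection probabilities.

Several ingredients have precedents. McConway (1981) and Aczél and Wagner (1980) showed that pooling probabilities category by category forces linearity when there are at least three categories; see also Aczél, Ng and Wagner (1984). Theorem 1 adapts their argument to a rule defined on an unknown open set. Linear selection corrections appear in Olsen (1980) and Brinch, Mogstad and Wiswall (2017). The constant $3/4$ is the known bound on Spearman's rho for a Sarmanov copula (Shubina and Lee, 2004; Blier-Wong, 2026). Amblard, Girard and Menneteau (2013) compute the value $1-1/m^2$ for the checkerboard copula, which my construction smooths.

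The bound proved here concerns all the tables generated by an entire family, each of which may come from a different copula. Its proof iterates the theorem of Hobby and Rice (1965), a standard tool for lower bounds in approximation theory (Pinkus, 1985). I have not found this bound, or the trade-off in Theorem 3, in the literature. Methods that restrict the categories jointly, such as the odds-ratio approaches of Sun et al. (2018) and Boussim (2025b), lie outside the class studied here.

Section 2 defines coverage, and Section 3 characterizes baseline invariance. Section 4 gives the bounds and constructions. Section 5 contains a numerical illustration, and Section 6 concludes. All proofs are in the Appendix.

## 2. Local representations and their coverage

A $2\times2$ table is described by its margins $u,v\in(0,1)$ and a joint probability $p$ between the Fréchet bounds
$$W(u,v)=\max(u+v-1,0),\qquad M(u,v)=\min(u,v).$$
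The set of such triples $(u,v,p)$ has volume $1/6$.

A *local representation* is a family of copulas $\mathcal C=\{C_\omega:\omega\in\Omega\}$. The parameter thus varies freely of the margins, which is what allows separate regression models for each. I call $v\mapsto C_\omega(u,v)$ a *section*. The *coverage* of the family is
$$\operatorname{cov}(\mathcal C)=6\operatorname{vol}\{(u,v,C_\omega(u,v)):u,v\in(0,1),\ \omega\in\Omega\}.$$
It is the probability that a table drawn uniformly from the simplex can be represented.

The Gaussian family has coverage one. The AMH family is
$$C_\omega(u,v)=\frac{uv}{1-\omega(1-u)(1-v)},\qquad |\omega|\le1 .$$
At $u=v=1/2$ it reaches only $[1/5,1/3]$, whereas $p$ can be anywhere in $[0,1/2]$. Hence Lemma 1 of Boussim (2025a) does not hold as stated. Since the family increases in $\omega$ and Spearman's rho equals $12\iint C-3$, its coverage is half the length of its range of rho. That range is approximately $[-0.2711,0.4784]$ (Mächler, 2014), so the coverage is about $0.375$.

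## 3. Model and baseline invariance

Let $Y^*\in\{c_1,\dots,c_q\}$ have probabilities $\pi_k>0$. The instrument $Z$ takes values $1,\dots,m$, with $m\ge2$. The outcome is observed when $V\le s_Z$, where $V$ is uniform on $[0,1]$ and $(Y^*,V)\perp Z$. I call a vector $s$ with $0<s_1<\dots<s_m<1$ a *design*, and a law of $(Y^*,V)$ a *population*. The data are $s$ and the vectors
$$p_k=\big(\mathbb P(Y^*=c_k,\,V\le s_z)\big)_{z=1}^m,\qquad \textstyle\sum_kp_k=s .$$

Write $R_s(u,\omega)=(C_\omega(u,s_z))_{z=1}^m$. A population satisfies the *sorting exclusion with baseline $i$* if, for each $k\ne i$, there is an $\omega_k$ with $p_k=R_s(\pi_k,\omega_k)$. For $m=2$ and the AMH family, this is Assumption 2 of Boussim (2025a).

**Assumption 1 (Identification).** The set $\Omega\subset\mathbb R^{m-1}$ is open and connected, $C_\omega(u,v)$ is continuous in $\omega$, and $\mathcal C$ contains the independence copula. For every design, $R_s$ is injective on $(0,1)\times\Omega$.

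Each category then has $m$ equations and $m$ unknowns. Let $D_s$ be the image of $R_s$, and define the *correction* $F_s:D_s\to(0,1)$ by $F_s(R_s(u,\omega))=u$. The procedure reports $F_s(p_k)$ for each non-baseline category and assigns the remainder to the baseline.

The next two assumptions say that the baseline is harmless with two and with three categories.

**Assumption 2 (Complement symmetry).** For $q=2$ and every design, the sorting exclusion holds with one baseline if and only if it holds with the other. Equivalently, $x\in D_s$ implies $s-x\in D_s$ and $F_s(s-x)=1-F_s(x)$.

**Assumption 3 (No conflict).** For $q=3$ and every design, two populations that generate the same data and satisfy the sorting exclusion, possibly with different baselines, have the same $\pi$.

Assumption 3 allows the data to reject one baseline and accept another. It only excludes two exact fits that disagree. The Gaussian family satisfies Assumption 1 with $m=2$ (CFL; Chernozhukov et al., 2024, Theorem 3.1). It satisfies Assumption 2 by changing the sign of the correlation.

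**Theorem 1.** *Under Assumptions 1 and 2, Assumption 3 holds if and only if, for every design, $F_s(x)=w(s)'x$ for some $w(s)\in\mathbb R^m$. In that case:*

1. *for any $q$, the sorting exclusion with any baseline implies $\pi_k=w(s)'p_k$ for all $k$;*
2. *the sections of $\mathcal C$ span a space of dimension at most $m$.*

## 4. The limits of baseline-invariant corrections

### 4.1. Exact invariance

I first construct a family that satisfies all three assumptions. Fix $\kappa>0$, let $t_j=(2j-1)/(2m)$ for $j=1,\dots,m$, and set
$$b_j(v)=\frac{e^{-\kappa(v-t_j)^2}}{\sum_{i=1}^me^{-\kappa(v-t_i)^2}},\qquad B_j(v)=\int_0^vb_j .$$
Let $\Lambda$ be the logistic distribution function. For $\omega\in\mathbb R^{m-1}$ and $\omega_m=0$, define
$$C^\kappa_\omega(u,v)=\sum_{j=1}^m\Lambda(\lambda+\omega_j)B_j(v),\tag{1}$$
where $\lambda=\lambda(u,\omega)$ is the unique value for which the right side equals $u$ at $v=1$. This is a latent class model. The selection rank $V$ determines the class probabilities $b_j(V)$, and each class has its own log-odds for the category.

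**Theorem 2.** *Every family satisfying Assumptions 1–3 has*
$$\operatorname{cov}(\mathcal C)\le1-\frac1{m^2}.$$
*The family (1) satisfies Assumptions 1–3 for every $\kappa>0$, and its coverage tends to $1-1/m^2$ as $\kappa\to\infty$.*

For the family (1), the weights solve the linear system $\sum_zw_zB_j(s_z)=B_j(1)$, $j=1,\dots,m$. The theorem concerns identification rather than precision: at some designs these weights diverge as $\kappa\to\infty$.

### 4.2. Approximate invariance

A researcher may accept some dependence on the baseline in return for more coverage. Define the *baseline discrepancy*
$$\Delta(\mathcal C)=\sup\Big\{\Big|\sum_{k=1}^3F_s(p_k)-1\Big|:\ s\text{ a design},\ p_k\in D_s,\ \sum_{k=1}^3p_k=s\Big\}.$$
For given data, the absolute value is the total variation distance between the vectors reported under any two distinct baselines. The definition compares these outputs whether or not each comes from a population. Under Assumptions 1 and 2, Theorem 1 shows that $\Delta=0$ is equivalent to Assumption 3.

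**Theorem 3.** *Let $m=2$. Every family satisfying Assumptions 1 and 2 has*
$$\operatorname{cov}(\mathcal C)\le\tfrac34+6\,\Delta(\mathcal C).$$
*For each $\delta\in(0,1/18]$, some family satisfying Assumptions 1 and 2 has*
$$\Delta(\mathcal C)\le\delta,\qquad \operatorname{cov}(\mathcal C)\ge\tfrac34+\tfrac\delta8 .$$

The linear order is therefore exact. I do not claim that the constants $6$ and $1/8$ are optimal.

### 4.3. Full coverage

Two populations with the same data have the same outcome probabilities on the event $\{V\le s_m\}$. Their outcome distributions therefore differ by at most $1-s_m$ in total variation. This is the width of the worst-case bounds of Manski (1989).

**Theorem 4.** *Suppose Assumption 1 holds and $\operatorname{cov}(\mathcal C)=1$. Fix any design and any $\varepsilon>0$. There are two three-category populations that generate the same data, satisfy the sorting exclusion with different baselines, and have outcome distributions at total variation distance greater than $(1-s_m)/2-\varepsilon$. If $m=2$ and Assumption 2 also holds, the distance can be made greater than $1-s_2-\varepsilon$.*

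The last statement applies to the Gaussian family. Substituting it for the AMH family restores the representation lemma, but in the worst case the choice of baseline then matters as much as the missing data themselves.

## 5. Illustration: the AMH correction

Take $s=(1/5,2/5)$ and
$$p_1=p_3=(1/16,\,2/15),\qquad p_2=(3/40,\,2/15).$$
Direct substitution shows that the AMH equations are solved by $(u,\omega)=(5/12,-5/7)$ for categories 1 and 3, and by $(1/4,5/9)$ for category 2. All parameters are interior, and the procedure reports the following.

| Baseline | $\pi_1$ | $\pi_2$ | $\pi_3$ |
|---|---|---|---|
| $c_1$ | $1/3$ | $1/4$ | $5/12$ |
| $c_2$ | $5/12$ | $1/6$ | $5/12$ |
| $c_3$ | $5/12$ | $1/4$ | $1/3$ |

By Lemma 1(b) in the Appendix, each row comes from a population that fits the data exactly. Categories 1 and 3 have identical data, yet the baseline decides which of them is more common.

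## 6. Conclusion

Among the category-by-category copula corrections studied here, point identification, baseline invariance and full generality cannot be combined. Keeping the first two limits coverage to $1-1/m^2$, and a logistic latent class model approaches that limit. Greater coverage requires more instrument values, some dependence on the baseline, or a method outside this class.

## Appendix A. Proofs of the results in the main text

I drop the subscript $s$ when the design is fixed. Recall that a copula is nondecreasing and 1-Lipschitz in each argument.

### A.1. Preliminary facts

**Lemma 1.**

(a) *Under Assumption 1, $D$ is open and connected, $F$ is continuous, and $F(us)=u$ for $u\in(0,1)$. Every $x\in D$ satisfies $0<x_1<\dots<x_m<F(x)$.*

(b) *Suppose $\sum_kp_k=s$, $\sum_k\pi_k=1$, and $0<p_{k1}\le\dots\le p_{km}\le\pi_k$ for all $k$. Then some population has these data and outcome distribution $\pi$.*

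(c) *Under Assumptions 1 and 2 with $m=2$, the family is strictly monotone in $\omega$ on $(0,1)^2$. Writing $\Gamma_\omega=C_\omega-uv$,*
$$\operatorname{cov}(\mathcal C)=12\sup_\omega\iint\Gamma_\omega .\tag{2}$$

*Proof.* (a) The map $R_s$ is a continuous injection from an open connected subset of $\mathbb R^m$ into $\mathbb R^m$. By invariance of domain, it is a homeomorphism onto an open connected set. The independence copula gives $F(us)=u$.

The inequalities $0\le x_1\le\dots\le x_m$ hold on $D$, and they are strict because $D$ is open. If $x_m=F(x)$, the corresponding section is constant on $[s_m,1]$. This contradicts the strict inequalities for a design contained in $(s_m,1)$.

(b) Put $s_0=p_{k0}=0$, $s_{m+1}=1$ and $p_{k,m+1}=\pi_k$. On $(s_{z-1},s_z]$, let
$$\mathbb P(Y^*=c_k\mid V)=\frac{p_{kz}-p_{k,z-1}}{s_z-s_{z-1}} .$$

(c) By injectivity, sections with different $(u,\omega)$ meet at most once in $(0,1)$. Suppose $C_\omega(u,v_0)=C_{\omega'}(u,v_0)$ with $\omega\ne\omega'$ and $u,v_0\in(0,1)$. Exchanging $\omega$ and $\omega'$ if necessary, $C_\omega(u,v_1)>C_{\omega'}(u,v_1)$ at some $v_1\in(v_0,1)$.

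For $u'$ slightly above $u$, the difference $C_\omega(u,\cdot)-C_{\omega'}(u',\cdot)$ is nonpositive at $v_0$, positive at $v_1$ and negative at $1$. It has two zeros in $(0,1)$, a contradiction. So $C_\omega(u,v)-C_{\omega'}(u,v)$ never vanishes on the connected set $\{\omega<\omega',\ u,v\in(0,1)\}$, and it has constant sign there.

The tables covered at $(u,v)$ form an interval with endpoints $\underline C=\inf_\omega C_\omega$ and $\overline C=\sup_\omega C_\omega$. Assumption 2 gives $\underline C(u,v)=v-\overline C(1-u,v)$. Hence $\iint(\overline C-\underline C)=2\iint(\overline C-uv)$, and monotone convergence gives (2). ∎

### A.2. Proof of Theorem 1

**Step 1: Local additivity.** Suppose Assumption 3 holds. Fix $x^\circ\in D$ and put $y^\circ=\varepsilon s$. For $(x,y)$ near $(x^\circ,y^\circ)$, let $y^*=s-x-y$.

By Assumption 2, $s-x^\circ\in D$. So for small $\varepsilon$ and a small enough neighborhood, $x,y,y^*\in D$ and
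$$1-F(y)-F(y^*)>x_m,\qquad 1-F(x)-F(y)>y^*_m .$$
Indeed, at $(x^\circ,y^\circ)$ and as $\varepsilon\to0$, these inequalities become $F(x^\circ)>x^\circ_m$ and $F(s-x^\circ)>s_m-x^\circ_m$. Both hold by Lemma 1(a).

By Lemma 1(b), the data $(x,y,y^*)$ are generated by populations with outcome distributions
$$\big(1-F(y)-F(y^*),\,F(y),\,F(y^*)\big)\quad\text{and}\quad\big(F(x),\,F(y),\,1-F(x)-F(y)\big).$$
These satisfy the sorting exclusion with baselines 1 and 3 respectively, so the two vectors are equal. Using Assumption 2,
$$F(x)+F(y)=1-F(y^*)=F(x+y).\tag{3}$$

**Step 2: Linearity.** For small $a\in\mathbb R^m$, let $A(a)=F(x^\circ+y^\circ+a)-F(x^\circ+y^\circ)$. Equation (3) gives
$$A(a)=F(x^\circ+a)-F(x^\circ)=F(y^\circ+a)-F(y^\circ),$$
and then $A(a+a')=A(a)+A(a')$ for small $a,a'$. Being continuous, $A$ is linear near zero. Thus $F$ is locally affine on the connected set $D$, hence affine. The identity $F(us)=u$ forces $F(x)=w'x$ with $w's=1$.

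**Step 3: The converse and part 1.** If $F(x)=w'x$, then $w's=1$. The exclusion with baseline $i$ gives $\pi_k=w'p_k$ for $k\ne i$, and $\pi_i=w'(s-\sum_{k\neq i}p_k)=w'p_i$. This proves part 1 and implies Assumption 3.

**Step 4: Part 2.** Let $H$ be the span of the sections. It contains the identity function. Every $G\in H$ satisfies $G(1)=\sum_zw_z(s)G(s_z)$ for every design $s$.

Suppose $H$ has a subspace of dimension $m+1$, which may be chosen to contain the identity. There are points $v_0<\dots<v_m$ in $(0,1)$ whose evaluations form a basis of its dual. So $G(1)=\sum_ia_iG(v_i)$ on this subspace, with unique coefficients. Omitting any $v_i$ leaves a design, so $a_i=0$ for every $i$. This fails for the identity function. ∎

### A.3. Proof of Theorem 2

I use the Hobby–Rice theorem in the following form. For any $m$ integrable functions on $[0,1]$, there is a step function $\sigma$ with values $\pm1$ and at most $m$ sign changes that is orthogonal to all of them.

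**Lemma 2.** *Let $\mathcal H$ be a space of bounded measurable functions on $[0,1]$ that contains the constants and has dimension at most $m$. For each $N=2^n$, there is a partition of $[0,1]$ into sets $E_1,\dots,E_N$ such that*
$$N\int_{E_i}g=\int_0^1g\qquad\text{for all }g\in\mathcal H\text{ and all }i,$$
*and the distribution functions $r_i(v)=N|E_i\cap[0,v]|$ satisfy*
$$\frac1N\sum_{i=1}^N\int_0^1(r_i(v)-v)^2\,dv\ \ge\ \frac{1-1/N}{6m^2}.\tag{4}$$

*Proof.* The case $N=1$ is trivial. Given the partition for $N$, take a cell $E$ with distribution function $r$. Apply the Hobby–Rice theorem to a basis of $\mathcal H$ multiplied by $1_E$, and split $E$ according to the sign of $\sigma$. Both halves have the required integrals. Their distribution functions are $r\pm Q$, where $Q(v)=\int_0^v\sigma\,dr$.

The average of $(r+Q-v)^2$ and $(r-Q-v)^2$ is $(r-v)^2+Q^2$. Moreover, $dr=N1_E\,dv$ gives
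$$\int Q^2\,dv\ge\frac1N\int Q^2\,dr .$$

As a function of $r(v)\in[0,1]$, $Q$ vanishes at both ends and has slope $\pm1$ on consecutive intervals of lengths $\ell_0,\dots,\ell_m\ge0$ summing to one. Each inner interval contributes at least $\ell_j^3/12$ to $\int Q^2dr$. Each end interval contributes $\ell_j^3/3$. Therefore
$$\int Q^2dr\ge\frac1{12}\Big[\tfrac12(2\ell_0)^3+\sum_{j=1}^{m-1}\ell_j^3+\tfrac12(2\ell_m)^3\Big]\ge\frac1{12m^2}.$$
The last step is Jensen's inequality, with weights $\frac12,1,\dots,1,\frac12$ summing to $m$.

Splitting every cell thus raises the left side of (4) by at least $1/(12m^2N)$. This is exactly the increase in the right side from $N$ to $2N$. ∎

**Step 1: The upper bound.** By Theorem 1, the derivatives of the sections span a space $\mathcal H$ to which Lemma 2 applies. Let $g$ be the derivative of $C_\omega(u,\cdot)$. Then $0\le g\le1$, and $\int g\,dr_i=u$ for every $i$. Hence
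$$W(u,r_i(v))\le\int_0^vg\,dr_i\le M(u,r_i(v)).$$
Averaging over $i$ shows that, for all $\omega$ simultaneously,
$$\frac1N\sum_iW(u,r_i(v))\le C_\omega(u,v)\le\frac1N\sum_iM(u,r_i(v)).$$

Now $\int_0^1(M-W)(u,r)\,du=r(1-r)$, and $N^{-1}\sum_ir_i(v)=v$. The covered volume is therefore at most
$$\int_0^1\Big[v(1-v)-\frac1N\sum_i(r_i(v)-v)^2\Big]dv\le\frac16-\frac{1-1/N}{6m^2}.$$
Multiply by six and let $N\to\infty$.

**Step 2: The family (1) satisfies the assumptions.** Write $\theta_j=\Lambda(\lambda+\omega_j)$. For fixed $\omega$, each $\theta_j$ increases from $0$ to $1$ with $u$. The $B_j$ are increasing and sum to $v$, so $C^\kappa_\omega$ is a copula. The value $\omega=0$ gives independence. The map $(u,\omega)\mapsto\theta$ is a homeomorphism onto $(0,1)^m$.

The matrix $(B_j(s_z))$ is invertible for every design. Indeed, if $\sum_ja_jB_j$ vanishes at $0,s_1,\dots,s_m$, Rolle's theorem gives $m$ zeros of $\sum_ja_jb_j$. That function is a positive function times a polynomial of degree at most $m-1$ in $e^{2\kappa v/m}$, which forces $a=0$.

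Assumption 1 follows. Replacing each $\theta_j$ by $1-\theta_j$ gives Assumption 2. Finally, $u=\sum_j\theta_jB_j(1)$ is linear in the data, so Theorem 1 gives Assumption 3.

**Step 3: Its coverage.** For fixed $v$, the covered pairs $(u,p)$ are $\sum_j\theta_j(B_j(1),B_j(v))$ with $\theta\in(0,1)^m$. This set is a zonotope up to its boundary, and its area is
$$\sum_{i<j}|B_i(1)B_j(v)-B_j(1)B_i(v)|.$$
As $\kappa\to\infty$, $b_j$ converges almost everywhere to the indicator of $((j-1)/m,j/m)$. Write $v=(l+t)/m$ with $l$ an integer and $0\le t<1$. The area tends to
$$\frac{l(1-t)+l(m-l-1)+t(m-l-1)}{m^2}=v(1-v)-\frac{t(1-t)}{m^2}.$$
By bounded convergence, the coverage tends to $6\big(\frac16-\frac1{6m^2}\big)=1-1/m^2$. ∎

### A.4. Proof of Theorem 3

Steps 1–3 prove the upper bound. By Lemma 1(c), it suffices to show $\iint\Gamma\le1/16+\Delta/2$ for each member $C$ of the family with $\Gamma=C-uv\ge0$. For $0\le a\le b\le1$ and $v\in(0,1]$, put
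$$f_{a,b}(v)=\frac{\Gamma(b,v)-\Gamma(a,v)}{v}.$$
This function is continuous, and $f_{a,b}(1)=0$.

**Step 1: Repeated values are small.** Suppose $0<a<b<1$ and $f_{a,b}(s_1)=f_{a,b}(s_2)=t$ for some design $s$. Draw $(U,V)$ from $C$, and form three categories by cutting $U$ at $a$ and $b$.

The first category has $F(p_1)=a$. The third has $F(p_3)=1-b$ by Assumption 2. The second has $p_2=rs$ with $r=b-a+t$. Here $r>0$ by injectivity of $R_s$, and $r<1$ because $p_1$ has positive entries. Thus $F(p_2)=r$ and $\sum_kF(p_k)-1=t$. It follows that $|t|\le\Delta$.

**Step 2: Two disjoint open sets.** In the triangle $\{0\le a\le b\le1\}$, let $\mathcal P$ be the set where $f_{a,b}$ exceeds $\Delta$ somewhere. Let $\mathcal N$ be the set where it falls below $-\Delta$ somewhere. Both sets are relatively open.

They are also disjoint. Otherwise they share a point with $0<a<b<1$. Suppose $f_{a,b}(v_1)>\Delta$ and $f_{a,b}(v_2)<-\Delta$ with $v_1<v_2$; the other order is symmetric. Any level strictly between $f_{a,b}(v_2)$ and $-\Delta$ is attained in $(v_1,v_2)$ and again in $(v_2,1)$. This contradicts Step 1.

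Since $\Gamma\ge0$ and $\Gamma(0,\cdot)=\Gamma(1,\cdot)=0$, no point $(0,b)$ is in $\mathcal N$ and no point $(a,1)$ is in $\mathcal P$.

**Step 3: The integral bound.** Let $\gamma(u)=\int_0^1\Gamma(u,v)\,dv$. The Fréchet bound gives $\Gamma(a,v)\le a(1-v)$ and $\Gamma(b,v)\le(1-b)v$. If $(a,b)\notin\mathcal P\cup\mathcal N$, these two values of $\Gamma$ differ by at most $\Delta v$. Both are then at most $\min\{a(1-v),(1-b)v\}+\Delta v$.

For $A,B\ge0$ we have $\int_0^1\min\{A(1-v),Bv\}\,dv\le(A+B)/8$. Hence, outside $\mathcal P\cup\mathcal N$,
$$\max\{\gamma(a),\gamma(b)\}\le\frac{1-(b-a)}8+\frac\Delta2 .\tag{5}$$

For $t\in(0,1)$, let $L_t=\{u:\gamma(u)>t/8+\Delta/2\}$. Suppose $a,b\in L_t$ and $b-a\ge1-t$. Follow the path from $(0,b)$ to $(a,b)$ and then to $(a,1)$. Every point on it has a coordinate in $L_t$, and its coordinates differ by at least $1-t$. By (5), the path lies in $\mathcal P\cup\mathcal N$. It starts in $\mathcal P$ and ends in $\mathcal N$, which contradicts connectedness.

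So $L_t$ has diameter, and hence measure, at most $1-t$. Since $\gamma\le1/8$,
$$\int_0^1\gamma\le\frac\Delta2+\frac18\int_0^1(1-t)\,dt=\frac\Delta2+\frac1{16}.$$
This proves the upper bound.

**Step 4: The construction.** Let $\varepsilon=9\delta/2\le1/4$ and let $n\ge1$. Define
$$B(v)=\int_0^v\big(1-(2t)^n\big)_+dt,\qquad \mu=B(1)\in[\tfrac14,\tfrac12),\qquad T(v)=\min\{v-\tfrac12,\,1-v\}_+ .$$
For $\omega\in\mathbb R$, put $\alpha=\Lambda(\lambda+\omega)$ and $\beta=\Lambda(\lambda)$, where $\lambda$ solves $\mu\alpha+(1-\mu)\beta=u$. The map $(u,\omega)\mapsto(\alpha,\beta)$ is a homeomorphism onto $(0,1)^2$. With $d=\alpha-\beta$ and $\eta=d\beta(1-\beta)$, set
$$C_\omega(u,v)=\beta v+dB(v)+\varepsilon\eta T(v).$$

This equals $0$ at $v=0$ and $u$ at $v=1$. Its derivative in $v$ is $\alpha B'+\beta(1-B')$ on $(0,1/2)$, and $\beta\pm\varepsilon\eta$ on $(1/2,1)$. Since
$$|\partial_\lambda\eta|\le\tfrac54\beta(1-\beta)=\tfrac54\partial_\lambda\beta,$$
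the derivative increases from $0$ to $1$ with $\lambda$, hence with $u$. So $C_\omega$ is a copula. The value $\omega=0$ gives independence. Replacing $(\alpha,\beta)$ by $(1-\alpha,1-\beta)$ turns a section $G$ into $v-G$, which gives Assumption 2.

**Step 5: Identification and discrepancy.** The function $\tau(v)=B(v)/v-\mu$ is strictly decreasing, with $\tau(1)=0$. On $[1/2,1]$ it equals $\mu(1/v-1)$. Therefore
$$\frac{C_\omega(u,v)}v=u+d\,\tau(v)+\varepsilon\eta K(\tau(v)),\qquad K(\tau)=\min\Big\{\frac\tau\mu,\ \frac{1-\tau/\mu}2\Big\}_+ .$$

Fix a design, and let $J_0+J_1\tau$ be the secant of $K$ through $\tau(s_1)$ and $\tau(s_2)$. Then $|J_1|\le1/\mu\le4$. Also $J_0\ge0$, because $K(\tau)/\tau$ is nonincreasing. Finally, $J_0\le1/2$. This is clear if $\tau(s_2)\ge\mu$, and otherwise it follows from $J_1\ge-1/(2\mu)$ and $K(\tau(s_2))\le(1-\tau(s_2)/\mu)/2$.

For $x=R_s(u,\omega)$, the line through the two points $(\tau(s_z),x_z/s_z)$ has intercept and slope
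$$I_0(x)=u+\varepsilon\eta J_0,\qquad I_1(x)=d+\varepsilon\eta J_1 .$$
If two parameter values give the same $x$, then
$$|u-u'|\le\tfrac\varepsilon2|\eta-\eta'|,\qquad |d-d'|\le4\varepsilon|\eta-\eta'|.$$
Using $\beta=u-\mu d$,
$$|\eta-\eta'|\le\tfrac14|d-d'|+|\beta-\beta'|\le|u-u'|+\tfrac34|d-d'|\le\tfrac72\varepsilon|\eta-\eta'| .$$
Since $7\varepsilon/2<1$, all these differences vanish. This proves Assumption 1.

The map $I_0$ is linear in $x$, with $I_0(s)=1$. Moreover, $|\eta|\le\max(\beta,1-\beta)\,\beta(1-\beta)\le4/27$. So for three categories with $\sum_kp_k=s$,
$$\Big|\sum_kF(p_k)-1\Big|=\varepsilon J_0\Big|\sum_k\eta_k\Big|\le\frac{2\varepsilon}9=\delta .$$

**Step 6: Coverage.** Let $\omega\to\infty$ and then $n\to\infty$. The pair $(\alpha,\beta)$ tends to $(2u,0)$ for $u<1/2$, and to $(1,2u-1)$ for $u>1/2$. So $\Gamma_\omega$ tends to
$$\min(u,1-u)\min(v,1-v)+\varepsilon\,1\{u>\tfrac12\}\,(2u-1)(2-2u)^2\,T(v).$$
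The integral of this limit is $\frac1{16}+\varepsilon\cdot\frac1{24}\cdot\frac1{16}$. By (2) and bounded convergence, the coverage tends to
$$\frac34+\frac\varepsilon{32}=\frac34+\frac{9\delta}{64}$$
as $n\to\infty$. It therefore exceeds $3/4+\delta/8$ for large $n$. ∎

### A.5. Proof of Theorem 4

The functions $\inf_\omega C_\omega$ and $\sup_\omega C_\omega$ are Lipschitz. Full coverage therefore forces them to equal $W$ and $M$ everywhere.

**Step 1: General $m$.** Fix $0<t<(1-s_m)/2$. Since $W(t,s_m)=0$, there are vectors $y_n\in D$ with $F(y_n)=t$ and $y_n\to0$. Consider the data $(s/2,\ y_n,\ s/2-y_n)$.

For large $n$, the third vector lies in $D$, and $\phi_n=F(s/2-y_n)\to1/2$. Baselines 1 and 3 report
$$(1-t-\phi_n,\ t,\ \phi_n)\qquad\text{and}\qquad(1/2,\ t,\ 1/2-t).$$
Since $1/2-t>s_m/2$, Lemma 1 shows that both come from populations when $n$ is large. Their distance tends to $t$. Take $t$ close to $(1-s_m)/2$.

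**Step 2: $m=2$ under Assumption 2.** By Lemma 1(c), there are members $C_n$ converging pointwise to $M$. The convergence is uniform because copulas are equicontinuous.

Fix $r\in(0,1)$ and put $a=(1-r)s_1$. For $b\in[s_1,s_2]$, consider
$$\frac{C_n(b,s_1)-C_n(a,s_1)}{s_1}-\frac{C_n(b,s_2)-C_n(a,s_2)}{s_2}.$$
This converges uniformly to $r-(b-a)/s_2$, which changes sign at $a+rs_2\in(s_1,s_2)$. So for large $n$ it has a zero $b_n$, with $b_n\to a+rs_2$. At $b_n$, the two ratios have a common value $r_n$, and $r_n\to r$.

Draw $(U,V)$ from $C_n$ and cut $U$ at $a$ and $b_n$. This population has outcome distribution $(a,\ b_n-a,\ 1-b_n)$. By Assumption 2, it satisfies the sorting exclusion with baseline 2.

Its middle category has $p_2=r_ns$, so baseline 3 reports $(a,\ r_n,\ 1-a-r_n)$. By Lemma 1(b), this vector comes from a population provided $1-a-r_n\ge p_{32}$, that is,
$$(1-r_n)(1-s_2)\ge a-C_n(a,s_2).$$
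The left side has a positive limit and the right side tends to zero, so the inequality holds for large $n$.

The distance between the two outcome distributions is $|r_n-(b_n-a)|$, which tends to $r(1-s_2)$. Taking $r$ close to one completes the proof. ∎
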